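# Synthesis of Reconfigurable Broadcast Networks from Per-Client LTL Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controller synthesis for reconfigurable broadcast networks, where an unknown finite number of identical clients, without a leader, exchange broadcasts that any client may miss. A strategy resolves the choices of a client deterministically, based on its own history and with unrestricted memory. A specification is a Boolean combination of statements "some client satisfies φ" and "all clients satisfy φ", where φ is an LTL formula about the run of a single client. *Synthesis* asks for one strategy that is correct for every number of clients. We prove that the problem is decidable and 2EXPTIME-complete, and thus no harder than LTL synthesis for a single process. Some specifications can be realized only with unbounded memory, but a finite automaton with back-off counters always suffices.

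We also show that *Finite-State Synthesis* is 2EXPTIME-complete. For the fair and the sparse specifications of Chini, Meyer, and Saivasan, the two problems coincide.

## 1 Introduction

In a reconfigurable broadcast network [9,10], all clients run the same program, their number is unknown, and a message reaches an arbitrary subset of them. The model has good algorithmic properties. Chini, Meyer, and Saivasan [8] proved that liveness can be verified in polynomial time. They derived model checking algorithms for two kinds of LTL specifications. A *fair* specification constrains all clients that move infinitely often, and a *sparse* one constrains at least one of them.

We ask whether a correct program can be constructed from the specification. For distributed systems the answer is usually negative. Synthesis is undecidable for two processes with incomparable information [21], and for parameterized token rings [13]. In a broadcast network, there are arbitrarily many clients with pairwise incomparable information.

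Our main result is that synthesis for broadcast networks is nevertheless decidable. It holds for all Boolean combinations of statements $\exists\varphi$ and $\forall\varphi$, where the quantifier ranges over clients and the LTL formula $\varphi$ describes the run of that client. The logic contains the fair and the sparse specifications. It also expresses safety, termination, and guarantees under assumptions such as "no client stops in a sending state". It cannot count clients or compare the timing of different clients. The problem is 2EXPTIME-complete, and polynomial in the size of the client once the specification and the messages are fixed.

Strategies are deterministic, but we put no bound on their memory. This matters already for a basic task: relay a signal as long as its source is active, but let the echo die out afterwards. With finite-state relays, a large enough network can echo forever. Relays that back off for longer and longer periods silence every finite network (Example 1). The cycle-based analysis of [8] does not apply to such strategies. Their correctness depends on a comparison of supply and demand among all finite families of local runs.

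We reduce this comparison to ω-regular games on a single client. In these games the players announce when a phase has become long, and these announcements replace counting. From a winning strategy we obtain a client that generates the announcements with factorially growing budgets. For the converse, we have to defeat an arbitrary strategy with finitely many clients. We do so with two teams that take turns in supplying each other with messages.

#### Related Work

Bertrand, Fournier, and Sangnier [4] introduced local strategies for broadcast networks. They ask for a strategy under which *some* computation reaches a goal, and prove NP-completeness. In [3], they solve games on these networks with parity and safety conditions on the global computation. Mascle [18] studies local strategies that keep *all* computations safe, also in the presence of data. To our knowledge, synthesis against client-quantified liveness specifications has not been solved for this model.

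Local specifications on fixed architectures are treated in [16]. Bollig et al. [5] recently showed that synthesis from global LTL specifications is undecidable for two synchronous processes over a lossy link, and characterized the decidable ω-regular message adversaries. That the finiteness of a network gives rise to boundedness conditions was observed for timed networks in [2].

We use several known ideas. Duplicating clients is standard [9], and our steps *first* and *last* follow the forward-backward analysis of synchronization [11]. The announcements resemble the alternating colors of [15], and growing phases occur in mean-payoff parity games [7]. Lemma 7 schedules clients by a latest appearance record [12]. The game in Lemma 8 is a separation game of the kind used for Hurewicz-type theorems [14, Section 21.F].

## 2 Broadcast Networks

A *broadcast network* $\mathcal N=(D,P)$ consists of a finite nonempty set $D$ of messages and a finite automaton $P=(Q,Q_c,I,\delta)$. Here $I\subseteq Q$ is a nonempty set of initial states and $\delta\subseteq Q\times\{!a,?a\mid a\in D\}\times Q$. The states in $Q_c\subseteq Q$ are *controlled*, and each has an outgoing transition. Internal actions can be modeled as sends of a message that nobody receives.

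A *run* is a finite or infinite word $q_0t_1t_2\ldots$, where $q_0\in I$ and the transitions $t_i$ form a path from $q_0$. A *play* is an infinite run, or a finite run followed by $\bot^\omega$. In the second case the play is *halted*. For $B\subseteq D$, a transition labeled $!b$ or $?b$ with $b\in B$ is a *$B$-send* or a *$B$-receive*, respectively. Both are called *$B$-events*.

A *strategy* $\sigma$ maps each finite run that ends in a controlled state to a transition leaving that state. Runs and plays that obey these choices are *$\sigma$-runs* and *$\sigma$-plays*. The strategy is *finite-state* if a finite automaton reading the run computes it.

A *computation* of $\sigma$ has a finite nonempty set of clients, each starting in an initial state, and consists of a finite or infinite sequence of *broadcasts*. In a broadcast of $a$, one client extends its run by a transition labeled $!a$. An arbitrary set of other clients, possibly empty, extend theirs by transitions labeled $?a$. All runs have to be $\sigma$-runs. Thus every client yields a $\sigma$-play, which is halted if the client moves only finitely often.

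LTL formulas are evaluated on plays, using a labeling of $I\cup\delta\cup\{\bot\}$ by sets of propositions. We assume that $!a$, $?a$, and $\bot$ are propositions, and write $\mathit{act}$ for $\Box\neg\bot$. A *specification* $\Phi$ is a Boolean combination of atoms $\exists\varphi$ with $\varphi$ in LTL. A computation satisfies $\exists\varphi$ if one of its plays satisfies $\varphi$. We write $\forall\varphi$ for $\neg\exists\neg\varphi$. A strategy *realizes* $\Phi$ if all its computations satisfy $\Phi$.

The *fair* and the *sparse* specifications of [8] are, respectively,
$$\forall(\mathit{act}\to\varphi)\qquad\text{and}\qquad \exists\,\mathit{act}\to\exists(\mathit{act}\wedge\varphi).$$

**Example 1.** Let $P$ have two states, both initial. The *source* has a loop $!a$ and is labeled $\mathit{src}$. The *relay* is controlled and has loops $!a$ and $?a$. Consider
$$\forall(\Box\Diamond\,?a\to\Box\Diamond\,!a)\ \wedge\ \big(\exists\,\mathit{act}\to\exists(\mathit{act}\wedge\mathit{src})\big).$$
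Let the relays follow $?a\,!a\,(?a)^2\,!a\,(?a)^3\,!a\cdots$. The first conjunct holds. Suppose there are $n$ relays and the sources send only $c$ messages in total. During the first $t$ broadcasts, each relay sends at most $\sqrt{2t}$ times. Hence $t\le c+n\sqrt{2t}$ and the computation is finite. So the specification is realized.

Under a finite-state strategy, the relays follow a word $uv^\omega$. An active source lets a relay execute the whole word, so the first conjunct forces $v$ to contain $!a$. Let a source bring two groups of $|v|$ relays in front of a send in $v^\omega$ and then halt. The first group performs its sends unheard. The sends of the second group suffice to bring it to its next send. The groups can alternate in this way forever, violating the second conjunct. So no finite-state strategy realizes the specification.

## 3 Synthesis

> ***Synthesis***
> **Input:** A broadcast network $\mathcal N=(D,P)$ and a specification $\Phi$.
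> **Question:** Is there a strategy that realizes $\Phi$?

**Theorem 2.** *Synthesis is 2EXPTIME-complete. For fixed $D$ and $\Phi$, it can be solved in polynomial time. If $\Phi$ is realizable, one can construct a realizing strategy given by a finite automaton with counters.*

We first define certificates, which describe why no computation violates $\Phi$, and associate a game with each certificate. We then translate between winning and realizing strategies, and finally analyze the complexity.

#### Certificates

Each truth assignment to the atoms that falsifies $\Phi$ defines a *scenario*. Its *assumption* $\alpha$ is the conjunction of all $\neg\varphi$ such that $\exists\varphi$ is false. Its *goals* are the formula $\mathit{true}$ and all $\varphi$ such that $\exists\varphi$ is true. A computation *exhibits* the scenario if all its plays satisfy $\alpha$ and each goal is satisfied by one of them. A computation violates $\Phi$ if and only if it exhibits a scenario.

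Fix a scenario, and let $E\subseteq R\subseteq D$. Let $T(R,E)$ be the set of plays that receive only messages from $R$, and only messages from $E$ infinitely often. Let $A(R,E)$ be the set of plays in $T(R,E)$ that satisfy $\alpha$. A computation *respects* $(R,E)$ if it broadcasts only messages from $R$, and only messages from $E$ infinitely often. Its plays then lie in $T(R,E)$.

A *list* over $E$ is a nonempty sequence of distinct messages from $E$. Where a set is expected, a list stands for its set of entries. Suppose a play $w$ has infinitely many $s$-events for a list $s$, and let $b$ be the first entry of $s$ with infinitely many events in $w$. We say that $w$ *produces* $s$ if it sends $b$ infinitely often, and that it *consumes* $s$ otherwise. A play with finitely many $s$-events does neither.

A *refutation* of the scenario starts from the pair $(D,D)$ and applies a sequence of steps. The following steps are available at $(R,E)$. Two of them impose an *obligation* on plays.

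| Step | Next pair | Obligation on plays in $A(R,E)$ |
|---|---|---|
| $\mathit{first}(B)$, where $\emptyset\ne B\subseteq R$ | $(R\setminus B,E\setminus B)$ | The first $B$-event, if there is one, is a receive. |
| $\mathit{last}(B)$, where $\emptyset\ne B\subseteq R\setminus E$ | $(R\setminus B,E)$ | The last $B$-event, if there is one, is a receive. |
| $\mathit{drain}(s)$, where $s$ is a list over $E$ | $(R,E\setminus s)$ | None. |

At its final pair $(R,E)$, the refutation names a goal $\beta$. The *final obligation* is that plays in $A(R,E)$ do not satisfy $\beta$. A play outside the respective set $A(R,E)$ meets an obligation vacuously.

A *certificate* consists of one refutation per scenario. Every step decreases $|R|+|E|$, so there are finitely many certificates.

**Lemma 3.** *Let $\pi$ be a computation that respects $(R,E)$ and whose plays satisfy $\alpha$.*

1. *If the plays of $\pi$ meet the obligation of a step $\mathit{first}(B)$ or $\mathit{last}(B)$ at $(R,E)$, then $\pi$ respects the next pair.*
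2. *If $s$ is a list over $E$ and no play of $\pi$ produces $s$, then $\pi$ respects $(R,E\setminus s)$.*
3. *If $(R,E)$ is the final pair and the plays of $\pi$ meet the final obligation, then $\pi$ does not exhibit the scenario.*

*Proof.* All plays of $\pi$ lie in $A(R,E)$, which gives (3). For (1), suppose a message from $B$ is broadcast. The sender of the first such broadcast violates the obligation of $\mathit{first}(B)$. If $B\subseteq R\setminus E$, there is also a last such broadcast, and its sender violates the obligation of $\mathit{last}(B)$. For (2), suppose some entry of $s$ is broadcast infinitely often, and let $b$ be the first such entry. Some client sends $b$ infinitely often, and its play produces $s$. ∎

The condition in (2) is too strong for unbounded memory: the relays of Example 1 have a play that produces the list $a$. We therefore treat drain steps by a game.

Fix a certificate $C$ and number its drain steps, across all scenarios, by $1,\dots,d$. Step $j$ drains the list $s_j$ at a pair $(R_j,E_j)$. We write $T_j$ and $A_j$ for the corresponding sets of plays. The game $G_C$ is played by *Controller* and *Environment*. Each round has three parts.

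1. A letter is appended to a play $w$. In the first round, Environment picks an initial state. In later rounds, Environment may append $\bot$, and must do so if no transition can follow. Otherwise, the next transition is picked by Controller in a controlled state and by Environment in any other state.
2. Environment *marks* a set of indices from $[1..d]$.
3. Controller *flags* a set of indices from $[1..d]$.

Receives need no sender in this game. Controller wins an outcome if it violates (E) or satisfies all of (C1)–(C3).

- **(E)** For all $j$: if $w$ consumes $s_j$, then $j$ is marked infinitely often.
- **(C1)** The play $w$ meets all obligations of $C$.
- **(C2)** For all $j$: if $w\in A_j$, then $j$ is flagged finitely often.
- **(C3)** For all $j$: if $w\in T_j$ produces $s_j$ and $j$ is marked finitely often, then $j$ is flagged infinitely often.

Intuitively, a mark concedes that the client has consumed $s_j$ for a long time. A flag admits that it has produced $s_j$ for a long time without receiving a mark.

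The winning condition is ω-regular. Hence one of the players has a finite-memory winning strategy [6]. Such a strategy has a finite *strategy graph*. Its vertices are the reachable pairs of game position and memory state between rounds, and its edges are rounds. The infinite paths from its initial vertex are the outcomes consistent with the strategy.

**Proposition 4.** *The specification $\Phi$ is realizable if and only if Controller wins $G_C$ for some certificate $C$.*

#### From Games to Strategies

Let Controller win $G_C$ with a finite-memory strategy whose graph has $V$ vertices. The client simulates this strategy along its own run and generates the marks itself.

To this end, it keeps *budgets* $1,2,3,\dots$. Budget $k$ initially holds $k!$ units and belongs to the index $j\equiv k\pmod d$. (If $d=0$, there are no budgets and no marks.) At the start of a round, let $k_j$ be the least budget of $j$ that is not used up. If the new letter is not an $s_j$-event for any $j$, nothing is marked. Otherwise, among the indices $j$ for which it is an $s_j$-event, take the one with the least $k_j$, and do the following.

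- *Charge* the round to budget $k_j$ by removing one unit.
- Mark every index $l$ with $k_l>k_j$.
- Mark $j$ if budget $k_j$ is now used up.

This defines a strategy $\sigma$. It can be implemented with counters, as only the numbers $k_j$ and their remaining units have to be stored.

Every $\sigma$-play comes with an outcome won by Controller. This outcome satisfies (E). Indeed, every $s_j$-event marks $j$ or is charged to a budget of $j$, so infinitely many $s_j$-events cause infinitely many marks on $j$. Hence (C1)–(C3) hold for all $\sigma$-plays.

The next lemma bounds how often a client can send before it has seen $k!$ events. Let $L_k=\sum_{l=1}^{k-1}l!$, and note that $L_k\le 2(k-1)!$.

**Lemma 5.** *Let $s_j=b_1\ldots b_m$ and let $w\in A_j$ be a $\sigma$-play. There is a constant $c$ with the following property. Let $k\equiv j\pmod d$, and let $h$ be a prefix of $w$ with fewer than $k!$ many $s_j$-events and at most $y$ events on $\{b_1,\dots,b_{i-1}\}$. Then the number of sends of $b_i$ in $h$ is at most*
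$$c+L_k+V(1+L_k+y).$$

*Proof.* By (C2) and $w\in T_j$, there is $c$ such that after round $c$ the index $j$ is never flagged and all receives are in $E_j$. Call a round *cheap* if it is charged to a budget below $k$. There are at most $L_k$ cheap rounds. Remove from $h$ the first $c$ rounds, the cheap rounds, and the events on $\{b_1,\dots,b_{i-1}\}$. At most $1+L_k+y$ factors remain. It suffices to show that each has at most $V$ sends of $b_i$.

Otherwise, one of the factors contains a cycle $\gamma$ of the strategy graph that sends $b_i$. Only $s_j$-events are charged to budget $k$, so this budget is not used up during $h$. Hence $k_j\le k$ throughout $h$. We make two observations.

First, $j$ is not marked in $\gamma$. A mark on $j$ requires a charge to a budget below $k_j$, or that budget $k_j$ gets used up. In both cases the round would be cheap.

Second, every $l\ne j$ with an $s_l$-event in $\gamma$ is marked in $\gamma$. Suppose $k_l<k$ at the start of $\gamma$. Since no round of $\gamma$ is cheap, $k_l$ stays constant along $\gamma$. But then the $s_l$-event is cheap, a contradiction. So $k_l>k$ throughout $\gamma$. The send of $b_i$ is charged to a budget at most $k$, and therefore marks $l$.

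Now follow the outcome up to $\gamma$ and repeat $\gamma$ forever. The resulting play lies in $T_j$ and produces $s_j$. Together with the second observation, this gives (E). The index $j$ is marked and flagged only finitely often. So (C3) fails, although Controller follows a winning strategy. ∎

**Lemma 6.** *The strategy $\sigma$ realizes $\Phi$.*

*Proof.* Fix a scenario and a computation $\pi$ of $\sigma$ with $n$ clients whose plays satisfy the assumption. We show that $\pi$ respects every pair along the refutation. Then (C1) and Lemma 3(3) imply that $\pi$ does not exhibit the scenario.

The pair $(D,D)$ is respected. Steps *first* and *last* are covered by (C1) and Lemma 3(1). Consider drain step $j$ with $s_j=b_1\ldots b_m$. By induction, all plays of $\pi$ lie in $A_j$. Let $c$ be the largest of their constants from Lemma 5.

Suppose that messages from $s_j$ are broadcast infinitely often. For $k\equiv j\pmod d$, consider a moment at which exactly $k!-1$ such broadcasts have happened. Let $y_i$ be the number of broadcasts of $b_1,\dots,b_i$ up to this moment. Every event of a client belongs to a different broadcast. So Lemma 5 applies to each client and yields
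$$y_0=0,\qquad y_i\le y_{i-1}+n\big(c+L_k+V(1+L_k+y_{i-1})\big).$$
By induction on $i$, there is a constant $M$, independent of $k$, with $y_m\le M(1+L_k)$. Thus $k!-1\le M(1+2(k-1)!)$, which is false for large $k$. ∎

#### From Strategies to Games

For the converse, fix an arbitrary strategy $\sigma$, a number $K\ge1$, a scenario, and a pair $(R,E)$. Our aim is to show that either some step can be justified at $(R,E)$, or the $\sigma$-plays in $A(R,E)$ can be assembled into a computation.

A play is *$K$-dense* for a list $s$ over $E$ if it lies in $T(R,E)$, has infinitely many $s$-sends, and has a suffix with the following property:

> (∗) For every nonempty prefix $U$ of $s$, every factor with at least $K$ many $U$-receives contains a $U$-send.

The list $s$ is *$K$-separable* if there is a set $Z$ of finite words such that

- every $\sigma$-play in $A(R,E)$ has finitely many prefixes in $Z$, and
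- every $\sigma$-play that is $K$-dense for $s$ has infinitely many prefixes in $Z$.

We need two tools for building computations. An *assisted computation* is defined like a computation of $\sigma$, but may contain *external* broadcasts. These have no sender and at least one receiver. Let $X$ and $Y$ be assisted computations on disjoint sets of clients, where $X$ broadcasts every message of a set $F$ infinitely often. We can *merge* $Y$ into $X$ by alternating their steps. Whenever $Y$ needs an external broadcast of $a\in F$, we advance $X$ to its next broadcast of $a$ and let the receivers from $Y$ join it. This preserves all plays and removes the external broadcasts of $F$ from $Y$.

A *group* is a set of clients that follow the same play together. It passes a receive by listening to a single broadcast. It passes a send by letting its members send one after the other, unheard unless we say otherwise. So the demand of a group does not depend on its size, while a group of $N$ clients waiting in front of $!a$ can serve $N$ requests for $a$.

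For $E\ne\emptyset$, a *team* consists of $|E|+1$ groups for every list $s$ over $E$. These groups have *type* $s$. Every group has $N=|E|\cdot(|E|+1)!\cdot K$ members. We first show that a team can sustain itself on dense plays.

**Lemma 7.** *Suppose every group of a team has executed a finite prefix of a $\sigma$-play that is $K$-dense for its type, called its plan. Then the team can continue along the plans with an assisted computation in which every group moves, finitely many broadcasts are external, and every message of $E$ is broadcast infinitely often.*

*Proof.* Using external broadcasts, move each group by at least one letter, and far enough that the rest of its plan satisfies (∗) and receives only from $E$.

We now grow a set $F\subseteq E$ together with a continuation $X$, both initially empty. We maintain that $X$ has finitely many external broadcasts, broadcasts every message of $F$ infinitely often, and uses only groups whose type is longer than $|E\setminus F|$.

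Let $B=E\setminus F$ be nonempty and $m=|B|$. We use the groups whose type is a permutation of $B$. There are $g=(|E|+1)\,m!$ of them, and none is used in $X$. We construct a continuation $Y$ of these groups that broadcasts some $b\in B$ infinitely often and has finitely many external broadcasts outside $F$. Merging $Y$ into $X$ then adds $b$ to $F$.

Every $b\in B$ has a *supplier*. Initially it is external. Later it is a group that has reached a send of $b$. We also keep a permutation $s$ of $B$, initially arbitrary. In each step, we pick a group of type $s$ that is not a supplier. It exists because there are at most $m$ suppliers. We treat the next letter of its plan as follows.

- A receive $?b$ with $b\in B$ is served by the supplier of $b$. This means an external broadcast, or a send by a member that is still waiting.
- At a send $!b$ with $b\in B$, the group waits and becomes the supplier of $b$. If the previous supplier is a group, its waiting members send, and it is released. We move $b$ to the end of $s$.
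- Any other letter is executed, using an external broadcast if it is a receive. Such a receive is from $F$.

We claim that every supplier, including the external ones, gets fewer than $mgK\le N$ requests. Consider the term of one supplier of $b$, and let $U$ be the set of entries of $s$ up to and including $b$. During the term, $U$ can only shrink. So the term splits into at most $m$ periods in which $U$ is constant.

Treating a $U$-send ends the period, because it shrinks $U$ or replaces the supplier of $b$. Every group picked in the period has a type with a prefix whose entries are $U$. Apart from a final $U$-send, the letters treated for this group form a factor of its plan without $U$-sends. By (∗), they include fewer than $K$ many $U$-receives. Summing over groups and periods proves the claim.

Hence the construction never gets stuck, and only finitely many broadcasts from $B$ are external. Some group is picked infinitely often. It executes its whole plan, which has infinitely many $B$-sends. ∎

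Dense plays need not satisfy $\alpha$, and some groups in Lemma 7 may halt. We repair both defects by using two teams and changing their plans infinitely often.

**Lemma 8.** *Suppose $E\ne\emptyset$ and no list over $E$ is $K$-separable. Then there is an assisted computation with all plays in $A(R,E)$ and finitely many external broadcasts that broadcasts every message of $E$ infinitely often.*

*Proof.* For each list $s$, consider the following game. *Builder* writes a $\sigma$-play letter by letter, and *Judge* answers each letter with a bit. Judge wins if both of the following hold: if the play is in $A(R,E)$, there are finitely many ones, and if it is $K$-dense for $s$, there are infinitely many ones.

The winning condition is Borel, so the game is determined [17]. If Judge had a winning strategy, the prefixes it answers with one would form a set $Z$ witnessing $K$-separability. So Builder has a winning strategy $\kappa_s$. Against infinitely many ones, $\kappa_s$ writes a play in $A(R,E)$. Against finitely many ones, it writes a play that is $K$-dense for $s$.

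Take two teams. Every group of type $s$ has its own copy of the game, in which Builder follows $\kappa_s$. The run of the group is the word written so far, initially the first letter chosen by $\kappa_s$.

To *restart* a team, we first let every group complete its current send, if it is in the middle of one. In the game of each group, we answer the last letter with one, and all earlier unanswered letters with zero. The new plan of the group is the play that $\kappa_s$ writes if all further answers are zero. This plan is $K$-dense. As long as the group follows it, its run remains consistent with $\kappa_s$. Lemma 7 provides a continuation for the team. We call the continuation *settled* once every group has moved and all its external broadcasts have happened.

Restart the first team and execute its continuation $X_1$ until it is settled. Assume that $X_p$ is settled. Restart the other team and execute its continuation $X_{p+1}$ until it is settled, too. Whenever $X_{p+1}$ needs an external broadcast of $a\in E$, serve it by advancing $X_p$ to its next broadcast of $a$. Afterwards, advance $X_p$ until it has broadcast every message of $E$ once more, and abandon it. Repeat this for all $p$.

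In the limit, every message of $E$ is broadcast infinitely often. Every group is restarted infinitely often and moves between restarts. Its game thus contains infinitely many ones, and its play lies in $A(R,E)$. Once $X_1$ is settled, all external broadcasts carry messages outside $E$. Each of the finitely many plays receives such messages only finitely often. So there are finitely many external broadcasts. ∎

It remains to replace the external broadcasts by clients. These clients also have to satisfy $\alpha$, so they cannot simply halt after sending. We call a step $\mathit{first}(B)$ or $\mathit{last}(B)$ *valid* if all $\sigma$-plays meet its obligation.

**Lemma 9.** *Suppose no step $\mathit{first}(B)$ or $\mathit{last}(B)$ is valid at $(R,E)$. Let $X$ be an assisted computation with all plays in $A(R,E)$ and finitely many external broadcasts that broadcasts every message of $E$ infinitely often. Then there is a computation of $\sigma$ whose plays lie in $A(R,E)$ and include those of $X$.*

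*Proof.* Since $\mathit{first}(R)$ is not valid, some $\sigma$-play in $A(R,E)$ has a send $!a_1$ as its first $R$-event. We repeat the argument with $R\setminus\{a_1\}$, and so on. This enumerates $R$ as $a_1,\dots,a_p$ and gives $\sigma$-plays
$$u_i\;!a_i\;v_i\in A(R,E),\qquad\text{where $u_i$ receives only from }\{a_1,\dots,a_{i-1}\}.$$
In the same way, the steps *last* enumerate $R\setminus E$ as $b_1,\dots,b_q$ and give $\sigma$-plays
$$x_i\;!b_i\;z_i\in A(R,E),\qquad\text{where $z_i$ receives only from }E\cup\{b_1,\dots,b_{i-1}\}.$$
We add groups $H_1,\dots,H_p$ and $J_1,\dots,J_q$ that follow these plays, and proceed in five stages.

1. For $i=1,\dots,p$, move $H_i$ along $u_i$. Its receives are served by waiting members of the groups $H_l$ with $l<i$.
2. Move every $J_i$ along $x_i$, and execute $X$ up to its last external broadcast. The groups $H_l$ serve these receives and replace the external broadcasts. Then their remaining members send. From now on, every request for a message in $E$ is served by advancing $X$.
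3. Move every $H_i$ along $v_i$ past its last receive outside $E$. These receives are served by the waiting groups $J_l$.
4. For $i=q,\dots,1$, let the remaining members of $J_i$ send, and move $J_i$ along $z_i$ past its last receive outside $E$. These receives are served by the groups $J_l$ with $l<i$, which are still waiting.
5. The rest of every added play receives only from $E$. Merge these rests into the rest of $X$.

The number of requests addressed to the groups in stages 1 to 4 is finite and does not depend on the sizes of the groups. We choose all groups larger than this number. ∎

We combine the lemmas to extract a certificate from a realizing strategy.

**Lemma 10.** *Let $\sigma$ realize $\Phi$ and let $K\ge1$. For each scenario, start from $(D,D)$ and apply, in any order and as long as possible, valid steps first and last and drain steps with a $K$-separable list. Then goals can be chosen such that all $\sigma$-plays meet all obligations of the resulting certificate.*

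*Proof.* Let $(R,E)$ be the final pair for a scenario. We have to find a goal that no $\sigma$-play in $A(R,E)$ satisfies. Suppose that every goal $\beta$ is satisfied by such a play $w_\beta$.

View each $w_\beta$ as an assisted computation of one client in which all receives are external. If $E\neq\emptyset$, merge these into the assisted computation from Lemma 8. If $E=\emptyset$, just interleave them. Each $w_\beta$ has finitely many receives outside $E$, so finitely many external broadcasts remain. Lemma 9 yields a computation of $\sigma$ that exhibits the scenario, a contradiction. ∎

*Proof of Proposition 4.* One direction is Lemma 6. For the other, let $\sigma$ realize $\Phi$ and suppose that Environment wins all of the finitely many games $G_C$. Fix a finite-memory winning strategy in each game. Let $K$ exceed the number of vertices of every strategy graph.

Lemma 10 gives a certificate $C$, together with a separating set $Z_j$ for every drain step $j$. In $G_C$, let Controller choose transitions according to $\sigma$ and flag $j$ whenever the word written so far is in $Z_j$. Consider the outcome against the winning strategy of Environment, and let $w$ be its play. It is a $\sigma$-play, so (C1) and (C2) hold.

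For (C3), assume that $w\in T_j$ produces $s_j$ and that $j$ is marked finitely often. We claim that the suffix after the last mark on $j$ satisfies (∗). Otherwise, for some prefix $U$ of $s_j$, it has a factor with $K$ many $U$-receives and no $U$-send. This factor contains a cycle of the strategy graph with a $U$-receive, no $U$-send, and no mark on $j$. The first entry of $s_j$ with an event on the cycle belongs to $U$, and so is not sent on the cycle. Repeating the cycle forever thus gives a play that consumes $s_j$ while $j$ is marked finitely often. This violates (E), which is impossible under a winning strategy of Environment.

Hence $w$ is $K$-dense for $s_j$, and $j$ is flagged infinitely often. So (C3) holds and Controller wins the outcome, a contradiction. ∎

#### Complexity

*Proof of Theorem 2.* By Proposition 4, it suffices to solve $G_C$ for every certificate $C$. There are at most $2^{|\Phi|}$ scenarios, and a refutation has at most $2|D|$ steps.

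We translate the LTL formulas in $\Phi$ into deterministic parity automata with $2^{2^{O(|\Phi|)}}$ states and $2^{O(|\Phi|)}$ priorities [19,22], and take their product with the game. We also record the set of messages received so far. For every step $\mathit{first}(B)$ or $\mathit{last}(B)$, we record the kind of the first and of the latest $B$-event.

For a suitable $e=2^{O(|\Phi|)}\cdot|D|$, the product has $|P|^{O(1)}\cdot 2^{O(e)}$ vertices. Its winning condition is a Boolean combination of at most $e$ Büchi conditions. These refer to priorities, operations, marks, flags, and the recorded information. A latest appearance record [12] gives a parity game with $|P|^{O(1)}\cdot2^{O(e\log e)}$ vertices and $O(e)$ priorities. There are $2^{O(e^3)}$ certificates, so the total time is
$$|P|^{O(e)}\cdot 2^{O(e^3)}.$$
This is doubly exponential in general, and polynomial for fixed $D$ and $\Phi$. Solving the games yields a finite-memory winning strategy, and with it the strategy of Lemma 6.

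For hardness, recall that solving games on finite graphs with an LTL objective $\varphi$ is 2EXPTIME-hard [1,20]. Take the game graph as $P$, let the vertices of the protagonist be controlled, and label every edge by $!a$. Every $\sigma$-play is the play of a computation with one client. So $\sigma$ wins the game if and only if it realizes $\forall(\mathit{act}\to\varphi)$. ∎

## 4 Finite-State Synthesis

By Example 1, asking for a finite-state strategy is a different problem. The same certificates solve it.

> ***Finite-State Synthesis***
> **Input:** A broadcast network $\mathcal N=(D,P)$ and a specification $\Phi$.
> **Question:** Is there a finite-state strategy that realizes $\Phi$?

**Theorem 11.** *Finite-State Synthesis is 2EXPTIME-complete.*

Let $G'_C$ be the game $G_C$ without marks and flags. Controller wins if the play meets all obligations of $C$ and there is no $j$ such that the play lies in $A_j$ and produces $s_j$.

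**Lemma 12.** *A finite-state strategy realizing $\Phi$ exists if and only if Controller wins $G'_C$ for some certificate $C$.*

*Proof.* If Controller wins $G'_C$, then there is a finite-state winning strategy [6]. It realizes $\Phi$ by Lemma 3, applied along each refutation.

Conversely, let a finite-state strategy $\sigma$ realize $\Phi$. For every scenario, pair $(R,E)$, and list $s$ over $E$, the set of $\sigma$-plays in $A(R,E)$ that produce $s$ is ω-regular. Whenever it is nonempty, choose a member $uv^\omega$. Let $K$ exceed the lengths of all chosen periods $v$.

Each chosen play is $K$-dense for its list. Indeed, let $U$ be a prefix of $s$. A factor of $v^\omega$ with $K$ many $U$-receives contains all letters of $v$. The first entry of $s$ with an event in $v$ then belongs to $U$, and it is sent in $v$ because the play produces $s$.

A $K$-dense $\sigma$-play in $A(R,E)$ rules out $K$-separability. So if $s$ is $K$-separable at $(R,E)$, no $\sigma$-play in $A(R,E)$ produces $s$. Hence $\sigma$ wins $G'_C$ for the certificate $C$ from Lemma 10. ∎

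The games $G'_C$ can be solved within the time bound of Section 3. The hardness proof carries over, since the winner of an LTL game has a finite-state winning strategy. This proves Theorem 11.

## 5 Fair and Sparse Synthesis

The specification in Example 1 is equivalent to the conjunction of a fair and a sparse specification. We show that neither kind needs unbounded memory on its own.

**Theorem 13.** *If a fair or a sparse specification is realizable, then it is realized by a finite-state strategy.*

Such a specification has a single scenario. This allows us to replace the budgets by fixed priorities among the drain steps.

*Proof.* The assumption of the scenario is $\mathit{true}$ or $\neg(\mathit{act}\wedge\varphi)$. In both cases it holds on all halted plays.

Take a realizing strategy. In the proof of Proposition 4, we may apply Lemma 10 by starting with as many steps *first* as possible. This leads to a pair $(R,R)$. For every nonempty $B\subseteq R$, some play of the strategy in $A(R,R)$ now has a send as its first $B$-event. Halt this play directly after the send. The result lies in $A(R,E)$ for every $E\subseteq R$, and violates the obligations of both $\mathit{first}(B)$ and $\mathit{last}(B)$. So all remaining steps are drain steps. We number them $1,\dots,d$ in order.

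Controller wins $G_C$ for this certificate $C$ with finite memory. Define $\sigma$ by simulating the winning strategy, where now an $s_j$-event marks exactly the indices $l>j$. This is a finite-state strategy. Let $\pi$ be one of its computations whose plays satisfy the assumption.

Halted $\sigma$-plays satisfy (E), and therefore meet all obligations. If any $\sigma$-play violated the obligation of a step $\mathit{first}(B)$, it would still do so when halted after its first $B$-event. Hence all $\sigma$-plays meet these obligations, and $\pi$ respects $(R,R)$ by Lemma 3(1).

Suppose $\pi$ respects the pair before drain step $j$, but not the next one. By Lemma 3(2), it has a play $w\in A_j$ that produces $s_j$. This play has finitely many $s_l$-events for every $l<j$. So $j$ is marked finitely often, while every $l>j$ is marked infinitely often. Since $w$ consumes none of $s_1,\dots,s_j$, condition (E) holds. But then (C2) and (C3) contradict each other.

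Thus $\pi$ respects the final pair. Its plays have finitely many $s_j$-events for all $j$, so they satisfy (E) and meet the final obligation. By Lemma 3(3), $\pi$ does not exhibit the scenario. ∎
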